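# Sharp rates of convergence in island models with unsampled demes

Claude

*Autonomous unpublished manuscript*

## Abstract

Migration models are usually fitted by likelihood, although migration events are never observed and many demes are never sampled. We determine how accurately this can be done from $L$ independent genealogies with $n$ leaves per sampled deme, on an arbitrary finite migration network. The answer is a hierarchy of iterated logarithms. If a deme lies $k$ migration steps from the sample, one genealogy carries Fisher information of order $\log^{(k)}n$ about its size and $\log^{(k+1)}n$ about the migration rates out of it. We find the constants, and show that they are the same as if every migration event had been observed. The maximum likelihood estimator attains the resulting minimax rates for all large $n$ and every $L\ge1$, and is asymptotically normal and efficient. A single genealogy, even one sampled from a single deme, consistently determines the number of demes, the network and all the rates. The upper bounds exclude an explicit null set of parameters. The lower bounds hold for all parameters and sample sizes.

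## 1 Introduction

Likelihood methods for the structured coalescent have long been used to estimate gene flow (Beerli and Felsenstein, 2001; Hey and Nielsen, 2007). They face two kinds of missing data. A genealogy does not show where its lineages were located, and those lineages may have passed through unsampled "ghost" demes. Ghosts can bias estimates (Beerli, 2004), and no migration matrix on the sampled demes reproduces all their effects (Slatkin, 2005). It is therefore natural to ask how much a genealogy says about each part of the network.

Most theory on the limits of such inference concerns a single population. J. Kim et al. (2015) bounded the Bayes error for distinguishing size histories from coalescent trees, and Johndrow and Palacios (2019) computed it exactly for small samples. Y. Kim et al. (2020) proved lower bounds for pairwise data from many subpopulations.

Continuous migration was taken up by Legried and Terhorst (2022). For two sampled islands, they analyzed a moment estimator based on pairwise coalescent times and proved lower bounds for testing. They left open the sharpness of those bounds, larger samples in the two-island model, and larger networks. They singled out likelihood-based estimation as the main subject on which nothing was known.

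Several other lines of work bear on the problem. Parag and Pybus (2019) computed the Fisher information when migration events are part of the data. Slatkin and Maddison (1989) proposed counting migrations on a tree by parsimony, and one step of our estimator is a rule of this kind. The closest probabilistic work is that of Angel, Berestycki and Limic (2012). They showed that $n$ lineages at one site send about $\log n$ lineages to its neighbors, which send about $\log\log n$ further, and so on. That cascade is the origin of our hierarchy, and we borrow one of their couplings. Their results concern the locations of lineages, which are hidden in our problem.

In this paper we show that essentially all the information in the cascade can be recovered from the genealogy alone. For two islands, with coalescence rates $c_i$ and backward migration rates $m_{ij}$, the information per locus about the logarithm of each rate is asymptotically as follows.

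| Islands sampled | $c_1$ | $m_{12}$ | $c_2$ | $m_{21}$ |
|---|---|---|---|---|
| Both | $n$ | $\frac{2m_{12}}{c_1}\log n$ | $n$ | $\frac{2m_{21}}{c_2}\log n$ |
| Island 1 only | $n$ | $\frac{2m_{12}}{c_1}\log n$ | $\frac{2m_{12}}{c_1}\log n$ | $\frac{2m_{21}}{c_2}\log\log n$ |

The main new tool is a renormalization step. From a sample of size $n$, it extracts a correctly labeled sample of size $(\log n)^{1-o(1)}$ from every sampled deme and every adjacent ghost. The step can then be repeated.

Sections 2 and 3 give notation and the model. Section 4 bounds the number of events of each type. Section 5 states and proves the main theorems, and Section 6 gives matching lower bounds. Section 7 discusses limitations. The renormalization step is proved in the Appendix.

## 2 Notation

For $n\ge2$, set
$$\ell_0=n,\qquad \ell_{k+1}=\max\{1,\log \ell_k\}.$$
Vectors and matrices are in boldface. We write $\|\cdot\|$ for the Euclidean or operator norm, and $\|X\|_p=(\mathbb E\|X\|^p)^{1/p}$. Rates always range over a compact set. Constants $C$ may depend on that set, the network and any exponent $p$ in use, but not on $n$ or $L$. Error bounds are uniform over the compact set.

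Let $x\to\infty$ be deterministic. An event holds *with overwhelming probability* (w.o.p.) *at scale $x$* if it fails with probability $O(x^{-p})$ for every $p$. We write $X=\tilde O(y)$ if, for every $\epsilon>0$, $|X|\le x^\epsilon y$ w.o.p. By Markov's inequality, this holds if $\|X\|_p\le Cy(\log x)^C$ for all $p$.

The Hellinger distance is given by $d_H^2=1-\int\sqrt{ff'}$. For two equally likely hypotheses, the Bayes error rate is $(1-\Upsilon)/2$, where $\Upsilon$ is the total variation distance between the laws of the data.

We use two standard inequalities for $p\ge2$. If $K$ and $B$ are the terminal values of a counting process and its continuous compensator, the Burkholder–Davis–Gundy inequality gives
$$\|K-B\|_p\le C\|K\|_p^{1/2},\qquad\text{and hence}\qquad 1+\|K\|_p\asymp1+\|B\|_p. \tag{1}$$
For independent centered variables,
$$\Big\|\sum_i X_i\Big\|_p\le C\Big(\sum_i\|X_i\|_p^2\Big)^{1/2}. \tag{2}$$

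## 3 The model

Let $G$ be a directed graph on $d$ demes. Backward in time, each pair of lineages in deme $i$ coalesces at rate $c_i>0$, and each lineage moves along the edge $ij$ at rate $m_{ij}>0$ (Notohara, 1990). We put $m_{ij}=0$ for non-edges. At time zero, $n$ lineages are sampled from each deme of a set $S$. The other demes are *ghosts*. We assume that every deme can be reached from $S$, and that some deme can be reached from all demes, so that the sample has a common ancestor.

The observed *genealogy* $\mathcal T$ consists of the tree, its coalescent times and the demes of its leaves. The *history* also records the location of every lineage up to time $\zeta$, the larger of $1$ and the height of the tree. Let $N_i(t)$ be the number of lineages in deme $i$, let $N=\sum_iN_i$, and let $M(t,u]$ be the number of migrations during $(t,u]$.

An *event type* $e$ is a deme $i$ or an edge $ij$. Its rate $\theta_e$ is $c_i$ or $m_{ij}$, and $\eta_e=\log\theta_e$. Let $K_e$ count the events of type $e$ in the history, and define the exposures
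$$A_i=\int_0^\zeta\binom{N_i(t)}2\,dt,\qquad A_{ij}=\int_0^\zeta N_i(t)\,dt.$$
The history has likelihood
$$\prod_e\theta_e^{K_e}\exp(-\theta_eA_e). \tag{3}$$
Its score with respect to $\boldsymbol\eta$ is $\boldsymbol\xi=(K_e-\theta_eA_e)_e$. The coordinates of $\boldsymbol\xi$ are terminal values of martingales with no common jumps.

The likelihood $f$ of $\mathcal T$ is the integral of (3) over compatible histories. Its support does not depend on $\boldsymbol\theta$. Given $\mathcal T$, the exposures are bounded and the integral is finite for all $\boldsymbol\theta$, so we may differentiate under it. This gives the usual missing-data identities (Louis, 1982):
$$\nabla\log f=\mathbb E(\boldsymbol\xi\mid\mathcal T),\qquad \nabla^2\log f=\operatorname{Cov}(\boldsymbol\xi\mid\mathcal T)-\operatorname{diag}\mathbb E(\theta_eA_e\mid\mathcal T). \tag{4}$$

**Definition 1.** The *depth* $r(i)$ is the length of a shortest directed path from $S$ to $i$. The *level* of an event type is $k(i)=r(i)$ or $k(ij)=r(i)+1$. Its *weight* is
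$$w_{ij}=\frac{2m_{ij}}{c_i},\qquad w_j=\begin{cases}1,&j\in S,\\ \sum_{i:\,r(i)=r(j)-1}w_{ij},&j\notin S.\end{cases}$$
We write $\ell_e=\ell_{k(e)}$, $v_e=w_e\ell_e$, $\mathbf V=\operatorname{diag}(v_e)$ and $\mathbf Z=\mathbf V^{-1/2}\boldsymbol\xi$.

**Definition 2.** The *profile* of a ghost $j$ is $\mathbf g_j=(c_jm_{ij}/c_i)_{i:\,r(i)=r(j)-1}$, and $|\mathbf g_j|$ is the sum of its entries. Two ghosts are *twins* if they have the same depth and profile. A compact parameter set $\Theta$ is *separated* if, for each depth $k\ge1$ and all $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$, only the identity permutation $\pi$ of the demes of depth $k$ can satisfy $\mathbf g_{\pi(j)}(\boldsymbol\theta)=\mathbf g_j(\boldsymbol\theta')$ for all $j$.

The profile lists the forward-time, per capita rates of emigration from $j$ toward the sample. Twins occur only on a closed null set of parameters. Separation excludes twins and fixes the names of the ghosts. A compact set is separated in each of these cases:

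- There is at most one ghost at each depth. This includes all fully sampled models.
- The ghosts at each depth are numbered in strictly increasing order of $|\mathbf g_j|$ throughout the set.
- The set is a single parameter without twins.

By compactness, a small closed neighborhood of a separated set is separated.

## 4 Tail bounds

The results of this section allow twins.

**Lemma 3.** *For all $n\ge2$, $p\ge1$ and $0<t\le1$:*

(a) $\|N(t)\|_p\le C/t$.

(b) $\|\int_t^\zeta N\|_p+\|M(t,\zeta]\|_p\le C(1+\log(1/t))$.

(c) $\|K_e\|_p+\|A_e\|_p\le C\ell_e$.

(d) $\mathbb EK_e=\theta_e\mathbb EA_e\le v_e+C\ell_{k(e)+1}$.

*Proof.* When $N\ge2d$, the total coalescence rate is at least $\gamma N^2$, where $\gamma=\min_ic_i/(4d)$. The time to reach $x\ge2d$ lineages is therefore dominated by a sum of independent exponentials with rates $\gamma y^2$, $y>x$. The moment generating function of this sum at $\gamma x^2/2$ is at most $e^x$. Hence $\mathbb P(N(t)>x)\le\exp(x-\gamma x^2t/2)$, which gives (a).

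Given the state at time 1, $\zeta-1$ is at most a sum of $N(1)$ pairwise coalescent times. These are phase-type with bounded moments, so $\|\int_1^\zeta N\|_p\le C$. Part (b) now follows from (a) and (1).

For (c), let $J_0=|S|n$, and let $J_k$ count migrations from depth $k-1$ to depth $k$. Suppose $\|J_k\|_p\le C\ell_k$, and let $r(i)=k$. Then $N_i\le J_k$, so
$$\|N_i(t)\|_p\le C\min\{\ell_k,1/t\}.$$
Integrating gives $\|A_{ij}\|_p\le C\ell_{k+1}$. By (1), the same bound holds for $K_{ij}$, and thus for $J_{k+1}$. Induction proves (c) for migrations. For coalescences, use (1) and
$$K_j\le n\mathbf 1_{\{j\in S\}}+\sum_iK_{ij}, \tag{5}$$
noting that every edge into $j$ has level at least $r(j)$.

For (d), let $u(t)=\mathbb EN_i(t)$. Jensen's inequality and (a) give $u'\le-c_iu^2/2+C/t$ on $(0,1]$. The function $2/(c_it)+C$ is a strict supersolution that is infinite at zero, so it bounds $u$. Also $u\le C\ell_k$. Splitting the integral at $1/\ell_k$ gives $\mathbb EA_{ij}\le2\ell_{k+1}/c_i+C$. This proves (d) for migrations, and (5) gives the rest. □

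The next coupling treats emigration as mutation, as in Angel, Berestycki and Limic (2012).

**Lemma 4.** *Condition on the history up to time $a$, and let $R$ be the set of lineages then in deme $j$. On an extension of the probability space there is a rate-$c_j$ Kingman coalescent $\Pi$ on $R$, started at time $a$, with Poisson marks at rate $\sum_im_{ji}$ on its branches, such that:*

- *a member of $R$ has not yet migrated exactly when its path in $\Pi$ has not yet met a mark;*
- *these members, called residents, have the same genealogy in $\Pi$ as in $\mathcal T$.*

*If $\Pi$ has $Y(t)$ blocks at time $t$ and $P(t)$ marks by then,*
$$Y(t)-P(t)\le N_j(t)\le Y(t)+M(a,t]. \tag{6}$$

*Proof.* In both constructions the partition of the residents is a Markov chain, in which pairs of blocks merge at rate $c_j$ and blocks are deleted at rate $\sum_im_{ji}$. The two chains can therefore be taken equal. Each block whose subtree is unmarked gives a distinct lineage in $j$. Each lineage in $j$ has either a resident descendant or a migration during $(a,t]$ in its subtree. This proves (6). □

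Finally, consider a rate-$c$ Kingman coalescent started from $\nu\ge2$ leaves at time zero, and let $T_y$ be the time it reaches $y$ blocks. Apply (2) to the holding times, and Lemma 3(b) with $d=1$. For $0<t\le1$ this gives
$$\Big\|T_y-\frac2c\Big(\frac1y-\frac1\nu\Big)\Big\|_p\le Cy^{-3/2},\qquad \Big\|\int_0^tY-\frac2c\log\nu\Big\|_p\le C\Big(1+\log\frac1t\Big). \tag{7}$$

## 5 Upper bounds

Our first theorem concerns an explicit randomized estimator, defined in Section 5.1. It is given one genealogy and no knowledge of $d$ or $G$.

**Theorem 5.** *Suppose $\boldsymbol\theta$ has no twins. With probability tending to one as $n\to\infty$, the estimator returns $G$, up to the names of the ghosts. With the names matched,*
$$\mathbf V^{1/2}(\hat{\boldsymbol\eta}-\boldsymbol\eta)\Rightarrow\mathcal N(\mathbf 0,\mathbf I).$$

The second says that hiding the migration history asymptotically costs nothing.

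**Theorem 6.** *Let $\boldsymbol{\mathcal I}_n$ be the Fisher information about $\boldsymbol\eta$ in one genealogy. Uniformly on separated sets,*
$$\mathbf V^{-1/2}\boldsymbol{\mathcal I}_n\mathbf V^{-1/2}\to\mathbf I.$$
*The information in the complete history has the same limit.*

The third concerns maximum likelihood.

**Theorem 7.** *Let $\Theta$ be separated, and let $\hat{\boldsymbol\eta}^{\rm ML}$ be any measurable global maximizer over $\Theta$ of the likelihood of $L$ independent genealogies.*

(a) *There is an $n_0$ such that, for all $n\ge n_0$, $L\ge1$, $\boldsymbol\theta\in\Theta$, $e$ and $p$,*
$$\|\hat\eta^{\rm ML}_e-\eta_e\|_p\le \frac{C}{\sqrt{L\ell_e}}.$$

(b) *If $\boldsymbol\theta$ is interior to $\Theta$ and $n\to\infty$, then for any sequence $L=L(n)\ge1$,*
$$\sqrt L\,\mathbf V^{1/2}(\hat{\boldsymbol\eta}^{\rm ML}-\boldsymbol\eta)\Rightarrow\mathcal N(\mathbf 0,\mathbf I).$$

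*Remark.* Some condition on the ghosts is necessary. If exchanging two ghosts $j,j'$ leaves the model unchanged, the scores for $\eta_j$ and $\eta_{j'}$ coincide, and $\boldsymbol{\mathcal I}_n$ is singular for every $n$.

### 5.1 The estimator

A lineage that enters a ghost early finds it almost empty, and so produces an unusually long branch. About $\log n$ such lineages accumulate. They then coalesce with each other, in a pattern that reveals which ghost they occupy. After that, they can be treated as a sample from that ghost.

To make this precise, put $\ell=\log n$, $\lambda=\log\ell$, and
$$s=e^{-\lambda^2},\quad b=e^{\sqrt\lambda},\quad t_0=s+\frac1\ell,\quad t_1=s+\frac b\ell,\quad t_2=s+\ell^{-2/3},\quad n^+=\Big\lfloor\frac{\ell}{b^2}\Big\rfloor.$$
Note that $s$ is smaller than every negative power of $\ell$. Also $b=\ell^{o(1)}$, but $b$ exceeds every power of $\lambda$. One *round* has five steps.

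1. **Migration between sampled demes.** Cut $\mathcal T$ at time $s$ into subtrees. For distinct $i,j\in S$, let $\hat K_{ij}$ count the subtrees whose leaves come from exactly these two demes, and in which the leaves from $i$ form a clade while those from $j$ do not.

2. **Founders.** The *source* of a lineage at time $s$ is the deme of its first leaf. The lineage is a *founder* if its subtree has no coalescence during $(s^3,s]$. For $t\in\{t_1,t_2\}$, partition the founders into *clusters* according to their ancestor at time $t$. A cluster is *large* if it has at least $\lambda^4$ members. Its *signature* lists the fraction of its members with each source, followed by its number of ancestors at $t_0$ divided by its size. Signatures are compared in the maximum norm.

3. **New demes.** A large cluster at $t_1$ is *typical* if at least $\sqrt\ell$ large clusters at $t_1$ have signatures within $2/\lambda$ of its own. Join typical clusters whose signatures are within $6/\lambda$. The connected components are called *groups*. Declare one new deme for each group, and fix a representative cluster in it.

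4. **Rates for new demes.** Assign each large cluster at $t_2$ to the group whose representative has the nearest signature. Let $\hat R_j$ be the union of the clusters assigned to $j$, and $\hat N_j(t)$ its number of ancestors at time $t$. Let $\hat K_{ij}$ count the members of $\hat R_j$ with source $i$, and set
$$\hat c_j=\frac{\hat N_j(s)-\hat N_j(t_2)}{\int_s^{t_2}\binom{\hat N_j(t)}2\,dt}. \tag{8}$$

5. **A new sample.** From each group $j$, draw $n^+$ clusters uniformly without replacement, and give their ancestors at $t_1$ the label $j$. For $i\in S$, give the label $i$ to $n^+$ of the ancestors at $t_1$ of the first $2n^+$ leaves from $i$.

Unspecified choices follow fixed rules that use only the genealogy up to $t_1$. If a step cannot be carried out, its output is arbitrary.

The full estimator begins with $c_i$ for $i\in S$. It uses (8) on the interval $[0,1/\log n]$, with $\hat N_i$ counting the ancestors of the leaves from $i$. It then performs successive rounds, and stops after one that finds no group. Each round after the first is applied to the genealogy of the preceding new sample, with time restarted at zero. Thus round $k$ has sample size $n_k$, where $n_1=n$ and $n_{k+1}=n_k^+$. By induction,
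$$\log n_k\sim\ell_k.$$
Let $i$ be a deme found in round $k-1$, or $i\in S$ when $k=1$. Round $k$ declares $ij$ an edge if $\hat K_{ij}>\sqrt{\log n_k}$, and sets
$$\hat m_{ij}=\frac{\hat c_i\hat K_{ij}}{2\log n_k}.$$

### 5.2 Error analysis

The limiting signature of a ghost is
$$\boldsymbol\sigma_j=\Big(\frac{\mathbf g_j}{|\mathbf g_j|},\ \frac1{1+|\mathbf g_j|}\Big)=\Big(\Big(\frac{w_{ij}}{w_j}\Big)_i,\ \frac1{1+c_jw_j/2}\Big).$$
It determines the profile. The following result, proved in the Appendix, describes one round.

**Proposition 8.** *Suppose no two demes of depth one are twins. For $e$ of level one, let $K'_e,A'_e$ be the count and exposure over $[0,s]$ if $e$ is a migration, and over $(s,t_2]$ if it is a coalescence. Put $\rho_{ij}=\hat K_{ij}/(w_{ij}\ell)$ and $\rho_j=\hat c_j/c_j$.*

(a) *W.o.p. at scale $\ell$, the groups correspond bijectively to the demes of depth one, and the signatures in group $j$ are within $3/\lambda$ of $\boldsymbol\sigma_j$.*

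(b) *At scale $\ell$, $\hat K_{ij}=\tilde O(\ell^{1/3})$ for non-edges. For every $e$ of level one,*
$$\theta_eA'_e=w_e\ell+\tilde O(\ell^{2/3}),\qquad \log\rho_e=\frac{K'_e-\theta_eA'_e}{w_e\ell}+\tilde O(\ell^{-2/3}). \tag{9}$$

(c) *W.o.p. at scale $\lambda$, Step 5 can be carried out, and every chosen lineage is labeled with its true location at $t_1$.*

Given $G$ and a separated set $\Theta$, we define a version $\tilde{\boldsymbol\eta}$ of the estimator with named coordinates. In each round, name the groups so that their list of representative signatures is as close as possible to the set $\{(\boldsymbol\sigma_j(\boldsymbol\theta'))_j:\boldsymbol\theta'\in\Theta\}$. By separation, the names are correct for large $n$ whenever (a) holds. Then truncate each estimated log rate to a fixed bounded interval whose interior contains its range over $\Theta$. Write $\mathbf X=\mathbf V^{1/2}(\tilde{\boldsymbol\eta}-\boldsymbol\eta)$.

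**Proposition 9.** *For every $p$, uniformly on $\Theta$, the norms $\|\mathbf X\|_p$ and $\|\mathbf Z\|_p$ are bounded, and*
$$\|\mathbf X-\mathbf Z\|_p\to0,\qquad \|\theta_eA_e/v_e-1\|_p\to0,\qquad \|\mathbf Z-\mathbb E(\mathbf Z\mid\mathcal T)\|_p\to0. \tag{10}$$

*Proof.* First let $i\in S$, work at scale $n$, and define $K'_i,A'_i$ on $[0,1/\log n]$. A lineage with no migration in its subtree lies in $i$ exactly when its leaves come from $i$. Hence $|\hat N_i-N_i|\le M(0,1]$. By Lemma 3, the quantities $M(0,1]$, $\int_0^1N$ and $N(1/\log n)$ are all $\tilde O(1)$. So $\hat c_i$ has numerator $K'_i+\tilde O(1)=n+\tilde O(1)$ and denominator $A'_i+\tilde O(1)$. Since $K'_i-c_iA'_i=\tilde O(\sqrt n)$ by (1), equation (9) holds with $n$ in place of $\ell$.

Call the input to round $k$ *correct* if it consists of $n_k$ correctly labeled lineages from each deme of depth less than $k$. This event depends only on the earlier random draws and the history up to the start of the round. By the Markov property and sampling consistency, the ancestors of a correct input form a new structured coalescent. Proposition 8 applies to it, with $S$ replaced by $\{i:r(i)<k\}$. The weights and profiles at level $k$ are unchanged by this replacement, apart from zero coordinates. Since $\log\log n_{k-1}\sim\ell_k$, induction shows that the input to round $k$ is correct w.o.p. at scale $\ell_k$.

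For $e$ of level $k\ge1$, take $K'_e,A'_e$ from round $k$, and set both to zero if its input is incorrect. For large $n$, all these rounds end before time 1. So at every level, $K'_e$ counts a predictable subset of the events counted by $K_e$, and its compensator is $\theta_eA'_e\le\theta_eA_e$. Put
$$Z'_e=(K'_e-\theta_eA'_e)/\sqrt{v_e}.$$
By (1) and Lemma 3(c), both $Z_e$ and $Z'_e$ have bounded moments.

We have $\hat m_{ij}/m_{ij}=\rho_{ij}\hat c_i/c_i$. The last factor belongs to level $k-1$, so its logarithm is w.o.p. at most $\ell_{k-1}^{-1/4}$ in absolute value, which is negligible. Thus (9) gives, at scale $\ell_e$,
$$X_e=(1+o(1))Z'_e+\tilde O(\ell_e^{-1/6}),$$
where the $o(1)$ is deterministic. Truncation ensures $|X_e|\le C\sqrt{\ell_e}$, so the exceptional events contribute $o(1)$ to every moment. Hence $\|X_e-Z'_e\|_p\to0$.

By (9) and the moment bounds, $\theta_eA'_e/v_e\to1$ in mean. Lemma 3(d) then gives
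$$\mathbb E(Z_e-Z'_e)^2=\theta_e\mathbb E(A_e-A'_e)/v_e\to0.$$
All higher moments are bounded, so the first two limits in (10) follow. Finally, $\mathbf X$ is a function of $\mathcal T$ and independent randomization. Therefore $\|\mathbf Z-\mathbb E(\mathbf Z\mid\mathcal T)\|_p\le2\|\mathbf Z-\mathbf X\|_p$. □

We use the martingale central limit theorem in the following form (Helland, 1982). If the jumps are bounded by constants tending to zero, and the terminal predictable covariation tends to $\mathbf I$ in probability, then the terminal value is asymptotically standard normal. By (10), it applies to $L$ independent histories run in parallel. For any $L=L(n)$,
$$L^{-1/2}\sum_{l=1}^L\mathbf Z^{(l)}\Rightarrow\mathcal N(\mathbf 0,\mathbf I). \tag{11}$$

*Proof of Theorem 5.* Take $\Theta=\{\boldsymbol\theta\}$. With probability tending to one, round $k$ finds exactly the demes of depth $k$, for every $k\le\max_ir(i)+1$. By Proposition 8(b), the threshold separates edges from non-edges. After matching names, $\hat{\boldsymbol\eta}=\tilde{\boldsymbol\eta}$ with probability tending to one. Now apply (10) and (11) with $L=1$. □

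*Proof of Theorem 6.* The normalized information in the history is $\operatorname{Cov}\mathbf Z=\operatorname{diag}(\theta_e\mathbb EA_e/v_e)$. By (4), that in the genealogy is $\operatorname{Cov}\mathbb E(\mathbf Z\mid\mathcal T)$. Both tend to $\mathbf I$ by (10). □

### 5.3 Maximum likelihood

We follow the general strategy of Ibragimov and Has'minskii (1981), which starts from Hellinger separation. The explicit estimator supplies this separation without any evaluation of the likelihood. Let $\mathbf D=\operatorname{diag}(\sqrt{\ell_e})$.

**Lemma 10.** *Let $\Theta$ be separated and $n$ sufficiently large. For distinct $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$, put $x=\|\mathbf D(\boldsymbol\eta'-\boldsymbol\eta)\|$. For every $p$, the corresponding laws of one genealogy satisfy*
$$d_H^2\ge C^{-1}\min\{1,x^2\},\qquad 1-d_H^2\le Cx^{-p}.$$

*Proof.* Construct $\tilde{\boldsymbol\eta}$ for a separated neighborhood $\Theta'$ of $\Theta$, and put $\mathbf W=\mathbf D(\tilde{\boldsymbol\eta}-\boldsymbol\eta)$. Adding independent randomization does not change $d_H$. By Cauchy–Schwarz and Proposition 9,
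$$1-d_H^2\le\mathbb P_{\boldsymbol\theta}(\|\mathbf W\|>x/2)^{1/2}+\mathbb P_{\boldsymbol\theta'}(\|\mathbf W\|\le x/2)^{1/2}\le Cx^{-p}.$$
It remains to prove the first bound when $x$ is at most a fixed constant. For large $n$, the segment from $\boldsymbol\eta$ to $\boldsymbol\eta'$ then stays in $\Theta'$. By (3), the Jacobian of $\mathbb E\tilde{\boldsymbol\eta}$ is
$$\mathbf J=\mathbf V^{-1/2}\,\mathbb E(\mathbf X\mathbf Z^\intercal)\,\mathbf V^{1/2}.$$
By (10), $\mathbf D\mathbf J\mathbf D^{-1}\to\mathbf I$ uniformly on $\Theta'$. Integrating along the segment and applying Cauchy–Schwarz,
$$\frac{x^2}4\le\|\mathbb E_{\boldsymbol\theta'}\mathbf W-\mathbb E_{\boldsymbol\theta}\mathbf W\|^2\le4d_H^2\big(\mathbb E_{\boldsymbol\theta}\|\mathbf W\|^2+\mathbb E_{\boldsymbol\theta'}\|\mathbf W\|^2\big)\le Cd_H^2.\qquad\square$$

*Proof of Theorem 7.* Use the coordinates $\mathbf h=\sqrt L\,\mathbf V^{1/2}(\boldsymbol\eta'-\boldsymbol\eta)$, with $\mathbf V$ evaluated at the true parameter. Let $\Lambda_{\mathbf h}$ be the likelihood ratio of the $L$ genealogies, and let $\mathbf U_{\mathbf h}=\nabla_{\mathbf h}\log\Lambda_{\mathbf h}$. Fix $p$ larger than the number of parameters. For large $n$, every unit cube in these coordinates that meets $\Theta$ lies in a fixed separated neighborhood $\Theta'$. We apply the preceding results on $\Theta'$.

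(a) For every $a>0$, uniformly in $L$,
$$\mathbb E_{\mathbf 0}\Lambda_{\mathbf h}^{1/2}=(1-d_H^2)^L\le C_a\|\mathbf h\|^{-a}. \tag{12}$$
To see this, note that $\|\mathbf h\|\asymp\sqrt L\,x$. If $x\le1$, Lemma 10 gives the bound $\exp(-Lx^2/C)$. If $x>1$, it gives $C_ax^{-a}(1-1/C)^{L-1}$. Each implies (12).

By (2), (4) and Proposition 9, $\mathbf U_{\mathbf h}$ has bounded moments under $\mathbb P_{\mathbf h}$. On a unit cube $B$, Sobolev's inequality applied to $\Lambda^{3/(4p)}$ gives
$$\sup_B\Lambda_{\mathbf h}^{3/4}\le C\int_B\Lambda_{\mathbf h}^{3/4}(1+\|\mathbf U_{\mathbf h}\|^p)\,d\mathbf h.$$
By Cauchy–Schwarz, the expectation of the integrand is at most
$$\big(\mathbb E_{\mathbf 0}\Lambda_{\mathbf h}^{1/2}\big)^{1/2}\big(\mathbb E_{\mathbf h}(1+\|\mathbf U_{\mathbf h}\|^p)^2\big)^{1/2}\le C_a\|\mathbf h\|^{-a/2}.$$
The maximizer $\hat{\mathbf h}$ satisfies $\Lambda_{\hat{\mathbf h}}\ge1$. Apply Markov's inequality and sum over the lattice cubes that meet $\Theta$. This shows that $\mathbb P(\|\hat{\mathbf h}\|>R)$ decays faster than every power of $R$, uniformly in $n\ge n_0$, $L$ and $\boldsymbol\theta$. Part (a) follows.

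(b) Now let $B$ be the ball of fixed radius $R$ about zero. The parameters in $B$ tend uniformly to $\boldsymbol\theta$. By (4), $\nabla\mathbf U_{\mathbf h}$ is an average of $L$ normalized one-locus Hessians. By (10), under $\mathbb P_{\mathbf h}$ their covariance terms tend to zero and their diagonal terms tend to $-\mathbf I$, in every moment. Therefore
$$\mathbb E_{\mathbf 0}\int_B\|\nabla\mathbf U_{\mathbf h}+\mathbf I\|^p\Lambda_{\mathbf h}\,d\mathbf h\to0. \tag{13}$$
The ratio $\Lambda_{\mathbf h}$ is the conditional expectation of the likelihood ratio of the histories. Use Jensen's inequality, (3), and $e^u-1-u\le u^2$ for $|u|\le1$. For large $n$ these give
$$\inf_B\log\Lambda_{\mathbf h}\ge-R\|\mathbf U_{\mathbf 0}\|-R^2\sum_e\frac1{Lv_e}\sum_{l=1}^L\mathbb E_{\mathbf 0}(\theta_eA_e^{(l)}\mid\mathcal T_l).$$
The right side is bounded in probability. So the integral in (13) tends to zero in probability even without the factor $\Lambda_{\mathbf h}$. Morrey's inequality then gives
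$$\sup_B\|\mathbf U_{\mathbf h}-\mathbf U_{\mathbf 0}+\mathbf h\|\to0\quad\text{in probability}.$$
By (a), $\hat{\mathbf h}$ is tight. It is thus interior, with $\mathbf U_{\hat{\mathbf h}}=\mathbf 0$, with probability tending to one. Hence $\hat{\mathbf h}=\mathbf U_{\mathbf 0}+o_P(1)$. Finally, $\mathbf U_{\mathbf 0}-L^{-1/2}\sum_l\mathbf Z^{(l)}$ is centered, and its variance tends to zero by (10). The result follows from (11). □

## 6 Lower bounds

### 6.1 Island models

The next bound allows twins and holds for every sample size.

**Theorem 11.** *Let $H_1$ have rates $\theta_e$, and let $H_2$ have rates $(1+\delta_e)\theta_e$, where $\delta_e>-1$. For all $n\ge2$ and $L\ge1$,*
$$\Upsilon^2\le\frac L2\sum_e\big(v_e+C\ell_{k(e)+1}\big)\big(\delta_e-\log(1+\delta_e)\big). \tag{14}$$
*This holds whether the data are histories, genealogies, or sequences generated on the genealogies by a fixed mutation model.*

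*Proof.* By (3), the Kullback–Leibler divergence between the laws of one history is $\sum_e\mathbb EK_e\,(\delta_e-\log(1+\delta_e))$. Apply Lemma 3(d), additivity over loci, the data processing inequality and Pinsker's inequality. □

For small perturbations and large $n$, the right side of (14) is about $\frac L4\sum_ev_e\delta_e^2$. With one deme, this matches the bound $L(n-1)\delta^2/4$ of J. Kim et al. (2015). It also shows that the linear dependence on $\delta$ in Theorem 12 of Legried and Terhorst (2022) is not intrinsic.

**Corollary 12.** *Let $\Theta$ be compact.*

(a) *If $\Theta$ has nonempty interior, then for all $n\ge2$, $L\ge1$ and $e$, every estimator satisfies*
$$\sup_{\boldsymbol\theta\in\Theta}\mathbb E(\hat\eta_e-\eta_e)^2\ge\frac1{CL\ell_e}.$$

(b) *If $\Theta$ is separated and $n$ is sufficiently large, then uniformly over $\boldsymbol\theta,\boldsymbol\theta'\in\Theta$,*
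$$d_H^2\asymp\min\Big\{1,\ \sum_e\ell_e(\eta_e-\eta_e')^2\Big\}.$$

*Proof.* For (a), take an interior point and perturb only coordinate $e$, with $\delta_e=\epsilon(L\ell_e)^{-1/2}$. For a small fixed $\epsilon$, both points lie in $\Theta$ and $\Upsilon\le1/2$. The classifier that selects the point nearer to $\hat\eta_e$ therefore errs with probability at least $1/4$, which gives the bound. For (b), combine Lemma 10 with the divergence computed above, which is at least $2d_H^2$. □

Thus maximum likelihood attains the minimax rate in every coordinate simultaneously.

### 6.2 Isolation-with-migration

Suppose now that all demes merge at time $\tau>0$ into one deme with coalescence rate $c_0$. With probability tending to one, the estimator of Section 5.1 uses the genealogy only up to a time that tends to zero. Theorem 5 therefore holds unchanged in this model. The divergence time lies outside the hierarchy: no number of leaves suffices to estimate it consistently from a fixed number of loci.

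**Proposition 13.** *Suppose $H_1$ and $H_2$ differ only in having divergence times $\tau$ and $(1+\delta)\tau$, where $\delta>0$. Then $\Upsilon\le CL\delta$, where $C$ depends on $\tau$ and the rates but not on $n$.*

*Proof.* Use the same history under both hypotheses up to time $\tau$. Under either one, the expected number of coalescences during $[\tau,(1+\delta)\tau]$ is at most $C\delta\,\mathbb EN(\tau)^2\le C\delta$, by Lemma 3(a). If neither process has such a coalescence, both reach the ancestral deme with the same lineages and can be coupled to agree afterward. Take a union bound over loci. □

This removes the sample size from the bound $\Upsilon^2\le14L(n-1)\delta$ in Theorem 15 of Legried and Terhorst (2022).

## 7 Discussion

The information in a large genealogy is organized by distance from the sample. Each step into unsampled territory costs one logarithm, and the hidden locations of the lineages cost nothing more. For study design, this makes the choice of demes far more important than the number of individuals. At $n=10^6$ we have $\ell_1\approx13.8$ and $\ell_2\approx2.6$. Doubling the information about a migration rate out of a sampled deme requires twice as many loci or, asymptotically, the square of the sample size. Sampling an adjacent ghost raises the order of the information about its size from $\log n$ to $n$.

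Three limitations remain. First, the upper bounds require large $n$, and for deep ghosts the required size is far beyond any real sample. There the relevant statement is Theorem 11. Second, twins are excluded from the upper bounds, and they occur in the symmetric island model with two or more unsampled islands. The information matrix is singular there, and we do not know the correct rates. Third, the upper bounds assume exact genealogies. The lower bounds apply to sequence data, but we do not expect them to be sharp when the mutation rate per locus is fixed.

## 8 Appendix

We prove Proposition 8 using three lemmas. Unless stated otherwise, the scale is $\ell$. For each deme $j$ of depth one, let $R_j$ be the set of lineages in $j$ at time $s$, and put $R=\bigcup_jR_j$.

**Lemma 14.** *For $i\in S$ and every edge $ij$,*
$$m_{ij}A'_{ij}=w_{ij}\ell+\tilde O(1),\qquad K'_{ij}=w_{ij}\ell+\tilde O(\sqrt\ell). \tag{15}$$
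*Moreover, with $K'_{ij}=0$ for non-edges, the following hold w.o.p.*

(i) *For distinct $i,j\in S$, $0\le K'_{ij}-\hat K_{ij}\le M(s^9,s]$.*

(ii) *Exactly $K'_{ij}$ members of $R_j$ have source $i$.*

(iii) *Every founder is in $R$, and at most $M(s^3,s]$ members of $R$ are not founders.*

*Proof.* Apply Lemma 4 to deme $i$ at time zero. By (6), (7) and Lemma 3(c),
$$\sup_{t\le s}|N_i(t)-Y_i(t)|=\tilde O(\ell).$$
Since $\log(1/s)=\lambda^2$, equation (7) gives $\int_0^sN_i=2\ell/c_i+\tilde O(1)$. Together with (1), this proves (15).

At time $t$, at most $M(0,t]$ lineages have a migration in their subtree. A subtree gains a second migration only if one of these lineages moves or two of them merge. This happens at rate at most $CM(0,t]^2$, so its probability before time $s$ is at most $Cs\ell^2$. Thus w.o.p.:

> **(E1)** Every subtree at time $s$ contains at most one migration.

Next let $y$ be an integer with $1/(c_is)\le y\le2/(c_is^9)$. Since $ns^9\to\infty$, the fourth moment bound in (7) gives $\mathbb P(T_y\le1.9/(c_iy))\le Cy^{-2}$. These probabilities sum to $O(s)$. Hence w.o.p. $Y_i(t)\ge1.9/(c_it)$ throughout $[s^9,s]$, and consequently
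$$c_i(N_i(t)-1)\ge\frac7{4t}\qquad(i\in S,\ s^9\le t\le s). \tag{16}$$
Let $u\in\{s^3,s\}$, and condition on the history up to $u^3$. While (16) holds, any lineage in $S$ coalesces at rate at least $7/(4t)$. Consider the event that a given lineage stays in $S$ and avoids coalescence on $[u^3,u]$, with (16) holding on that interval. It has probability at most $(u^3/u)^{7/4}=u^{7/2}$. Since $\mathbb EN(u^3)\le Cu^{-3}$, a union bound gives $C\sqrt u$. Thus w.o.p.:

> **(E2)** Every lineage that stays in $S$ throughout $(s^9,s^3]$ or $(s^3,s]$ coalesces during that interval.

Assume (E1) and (E2), and consider a migration from $i$ to $j\in S$ by time $s^9$. The leaves below it come from $i$. Its ancestral line stays in $j$ until time $s$, and merges at least twice with lineages whose leaves come from $j$. Those leaves cannot form a clade, so the subtree is counted in $\hat K_{ij}$. Conversely, a counted subtree contains exactly one migration, which is between $i$ and $j$. The leaves from its deme of origin form a clade, so it goes from $i$ to $j$. This proves (i).

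By (E1), a lineage that enters a ghost neither moves nor coalesces again before time $s$. This proves (ii), and shows that such a lineage is a founder if it entered by time $s^3$. By (E2), every founder has left $S$, so it belongs to $R$. This proves (iii). □

Let $\Omega$ be the event that (i)–(iii) hold and $|K'_{ij}-w_{ij}\ell|\le\ell^{0.6}$ for every edge out of $S$. It holds w.o.p. and is determined by the history up to $s$. Condition on such a history, and apply Lemma 4 at time $s$ to obtain coalescents $\Pi_j$ on the sets $R_j$. Define large blocks and their signatures as for clusters, using the genealogy $\Pi_j$. Blocks that are not large are *small*.

**Lemma 15.** *Uniformly over histories in $\Omega$, the following hold w.o.p.*

(i) *$Y_j(t_1)\asymp\ell/b$ and $Y_j(t_2)\asymp\ell^{2/3}$.*

(ii) *Every large block at $t_1$ or $t_2$ has signature within $1/\lambda$ of $\boldsymbol\sigma_j$.*

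(iii) *At least half of the blocks at $t_1$ are large.*

(iv) *At $t_2$, both the largest block and the union of the small blocks have size $\tilde O(\ell^{1/3})$.*

*Proof.* Put $\nu=|R_j|=w_j\ell+O(\ell^{0.6})$ and $\bar y(t)=(1/\nu+c_j(t-s)/2)^{-1}$. For $t\in\{t_0,t_1,t_2\}$ we have $\bar y(t)\ge\sqrt\ell$. Applying (7) at the integers nearest $\bar y\pm\ell^\epsilon\sqrt{\bar y}$, for small $\epsilon$, gives $Y_j(t)=\bar y+\tilde O(\sqrt{\bar y})$. This proves (i), and shows that w.o.p.
$$Y_j(t_0)/\nu=(1+c_jw_j/2)^{-1}+O(\ell^{-0.4}).$$
Condition on a path $Y_j$ with these properties. The sequence of mergers is independent of $Y_j$, and has the following standard representation (see Aldous, 1999). Arrange the leaves in uniform random order, with a divider in each of the $\nu-1$ gaps, and remove the dividers in uniform random order. At each stage the blocks are in uniform random order, so the next pair to merge is uniform.

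Fix $t\in\{t_1,t_2\}$, put $y=Y_j(t)$, and condition on the $y-1$ dividers that remain. Consider a block with $x\ge\lambda^4$ members. Its source counts are hypergeometric. Its number of sub-blocks at $t_0$ is one plus a hypergeometric variable with $x-1$ draws and success fraction $(Y_j(t_0)-y)/(\nu-y)$. Its mean signature is therefore within
$$O(\ell^{-0.4}+b^{-1}+x^{-1})=o(1/\lambda)$$
of $\boldsymbol\sigma_j$. By Hoeffding's (1963) inequality for sampling without replacement, a deviation of $1/(2\lambda)$ from the mean has probability at most $C\exp(-x/(2\lambda^2))\le Ce^{-\lambda^2/2}$. A union bound over $O(\ell)$ blocks proves (ii).

For (iii) and (iv), condition only on $Y_j$, and place the $y-1$ dividers one at a time, uniformly without replacement. Each falls within distance $\lambda^4$ of an earlier divider or an end with conditional probability at most $C\lambda^4y/\nu$. Every small block borders such a divider. So the number of small blocks is stochastically dominated by twice a $\operatorname{Binomial}(y,C\lambda^4y/\nu)$ variable.

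At $t_1$ the success probability tends to zero, and at $t_2$ the mean is $O(\lambda^4\ell^{1/3})$. Chernoff's bound gives (iii) and the claim about small blocks in (iv). Finally, a given run of $x$ gaps has no divider with probability at most $\exp(-x(y-1)/\nu)$. A union bound gives the claim about the largest block. □

Call a block of $\Pi_j(t)$ *clean* if its subtree is unmarked and it equals a cluster at time $t$. The members of a clean block remain in $j$ until $t$, and have the same genealogy in $\Pi_j$ as in $\mathcal T$. Let $\Delta$ be $M(s^3,t_2]$ plus the total number of marks on all the $\Pi_j$ by time $t_2$. By Lemma 3(b) and (7),
$$\|\Delta\mathbf 1_\Omega\|_p\le C\lambda^2. \tag{17}$$

**Lemma 16.** *On $\Omega$, at each of $t_1$ and $t_2$, at most $\Delta$ blocks are not clean, and at most $2\Delta$ clusters are not clean blocks.*

*Proof.* Two residents have the same ancestor in $\mathcal T$ at time $t$ exactly when they lie in the same block of the same $\Pi_j(t)$. So an unmarked block consisting of founders is precisely the set of residents in some cluster. It is clean unless that cluster contains a non-resident, which is true of at most $M(s,t]$ clusters. The number of other blocks is at most the number of marks plus $M(s^3,s]$, by Lemma 14(iii). This proves the first claim.

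Distinct clusters consisting only of residents lie in distinct blocks. If such a cluster is not a clean block, the block containing it is not clean. There are thus at most $\Delta$ of these clusters, and at most $M(s,t]\le\Delta$ clusters containing a non-resident. □

*Proof of Proposition 8.* Work on $\Omega$, with the conclusions of Lemma 15 and $2\Delta<\sqrt\ell$. These hold w.o.p. If there are no demes of depth one, there are no founders and hence no groups.

(a) By Lemma 16, every typical cluster has signature within $2/\lambda$ of that of a large clean block. It is therefore within $3/\lambda$ of some $\boldsymbol\sigma_j$. Each $\Pi_j(t_1)$ has at least $\ell/(Cb)>\sqrt\ell$ large clean blocks, and all of them are typical. The vectors $\boldsymbol\sigma_j$ are a fixed distance apart. For large $n$, the groups are thus exactly the sets of typical clusters within $3/\lambda$ of the individual $\boldsymbol\sigma_j$.

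(b) Let $R_j^\circ$ be the union of the large clean blocks of $\Pi_j(t_2)$. By (a) and Lemma 15(ii), these blocks are assigned to group $j$. By Lemmas 15(iv) and 16 and equation (17),
$$\Big|R\setminus\bigcup_jR_j^\circ\Big|=\tilde O(\ell^{1/3}).$$
Both $\hat R_j$ and $R_j$ therefore contain $R_j^\circ$ and have $\tilde O(\ell^{1/3})$ further members. With Lemma 14(ii), this gives
$$\hat K_{ij}=K'_{ij}+\tilde O(\ell^{1/3}).$$
The same estimate holds for $j\in S$, by Lemmas 14(i) and 3(b). This proves the claim for non-edges. Together with (15), it proves (9) for migrations.

The set $R_j^\circ$ has the same genealogy in $\Pi_j$ as in $\mathcal T$ up to time $t_2$. Using (6) as well,
$$\sup_{s\le t\le t_2}\big(|\hat N_j(t)-Y_j(t)|+|N_j(t)-Y_j(t)|\big)=\tilde O(\ell^{1/3}).$$
By (7), $\int_s^{t_2}Y_j=\tilde O(1)$. Since $t_2-s=\ell^{-2/3}$, it follows that $\int_s^{t_2}(\hat N_j+N_j)=\tilde O(1)$. Hence the denominator of (8) is $A'_j+\tilde O(\ell^{1/3})$. Also
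$$K'_j=N_j(s)-N_j(t_2)+O(\Delta)=w_j\ell+\tilde O(\ell^{2/3}),$$
and the numerator of (8) is $K'_j+\tilde O(\ell^{1/3})$. By (1) and Lemma 3(c), $K'_j-c_jA'_j=\tilde O(\sqrt\ell)$. Therefore $c_jA_j'=w_j\ell+\tilde O(\ell^{2/3})$, and
$$\frac{\hat c_j}{c_j}-1=\frac{K'_j-c_jA'_j+\tilde O(\ell^{1/3})}{w_j\ell+\tilde O(\ell^{2/3})}.$$
Taking logarithms proves (9) for coalescences.

(c) Group $j$ has at least $\ell/(Cb)\ge n^+$ members. All but at most $2\Delta$ of them are clean blocks of $\Pi_j(t_1)$, whose ancestors lie in $j$. By (17), the probability of drawing an exception is at most
$$C\lambda^2n^+b/\ell\le C\lambda^2/b.$$
For $i\in S$, follow the ancestors of the first $2n^+$ leaves from $i$. The probability that any of them migrates before $t_1$ is at most $Cn^+t_1\le C/b$. Their expected number of coalescences by then is at most $C(n^+)^2t_1\le Cn^+/b$. So fewer than $n^+$ remain with probability at most $C/b$. Since $b$ exceeds every power of $\lambda$, Step 5 succeeds w.o.p. at scale $\lambda$. □
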